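# Visual Chunking Revisited: Short Proofs for Greedy List Prediction and Chunk Growing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the guarantees of Rhinehart, Zhou, Hebert and Bagnell for region-based object detection. Their main theorem says that every prefix of a greedy list of detections earns at least half the score of the best list of the same length. We prove it with one application of the pigeonhole principle and no auxiliary result. The same lines give the factor 1/2 against lists twice as long, and show that the algorithm is exactly optimal when its pseudocode is read literally. We also give one short argument for both of their theorems on growing candidate regions. It replaces a published derivation that contains an invalid step, and it attains the stated error bound $2\epsilon$. Examples show that neither constant can be improved.

## I. Introduction

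We consider the task of covering the objects in an image with a short list of regions, each scored by its intersection over union (IoU) with one object. The visual chunking framework of Rhinehart et al. [1] works in two stages:

1. grow candidate regions, called *chunks*, out of superpixels;
2. select a list of candidates greedily.

The main result of [1], its Theorem 1, concerns the second stage: the greedy list is half-optimal at every length. The proof there combines the approximation theorem for greedy weighted matching with a claim, stated without proof, that additional candidates never make the greedy matching worse.

Neither ingredient is needed. A greedy round uses up one object and at most one chunk. When round $t$ begins, at most $2t-2$ pairs of an optimal assignment have therefore been spoiled, and one of its $2t-1$ best pairs is still available. Summing over $t$ proves the theorem.

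For the first stage, [1] states that sorting superpixels by their overlap with the object yields an optimal chunk, and that errors of size $\epsilon$ in the overlaps cost less than $2\epsilon$. We obtain both statements by examining a single threshold.

## II. Related Work

The textbook analysis of greedy matching [2], [3] charges each optimal edge to a greedy edge that touches it. This needs a completed run, since a prefix may leave optimal edges untouched. Jenkyns [4] and Korte and Hausmann [5] analyze greedy selection through the rank quotient, comparing maximal and maximum solutions at every weight level and then summing by parts. Closest to Theorem 1, Hassin and Rubinstein [6] observed that the rank quotient guarantee holds for all prefixes (see also [7, Section 1.1]). Mestre [8] uses a sequence of exchanges. Anshelevich and Sekar [9] treat truncated runs of a more permissive greedy rule on metric weights by a three-phase charging scheme.

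Our proof needs no charging map, exchange sequence or decomposition into weight levels, but its ingredients are classical. The count is the one behind the rank quotient 1/2 for matchings. Comparing sorted weights term by term is standard for matroids [10], and splitting the optimum into blocks appears in the greedy analysis for $p$-systems [11], [12]. What we offer for Theorem 1 is a reduction of the argument to this one count, and we claim no priority for the underlying inequality on matchings.

Another line of work concerns thresholding for ratio-valued scores. Linearizing a ratio at its optimal value is due to Dinkelbach [13]. The optimality of a threshold rule for IoU appears in [14], and recently in [15, Proposition 5]. Identity (4) below is the IoU case of one used by Kotłowski and Dembczyński [16], and Chzhen [17, Lemma 1] gives its F-score analogue. The regret bounds in those two papers use other measures of error and depend on the proportion of positives, which here is the relative size of the object. The step we add is a shift of the threshold that removes this dependence under uniform error and gives the sharp constant.

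## III. Approach

We first treat list construction and then chunk growing. Results are numbered as in [1]. The proofs, which rely on none of the cited results, are in the appendix.

### A. Objective function and greedy optimization

Let $C$ be a finite nonempty set of candidate chunks, $G$ a finite set of ground truth instances, and $k$ a budget. A pair $(c,g)$ has weight

$$w(c,g)=\frac{|c\cap g|}{|c\cup g|}.$$

As in [1], $G$ is padded with dummy instances of weight zero so that $|G|\ge k$. An *assignment* for a list $L$ of chunks pairs entries of $L$ with instances, using each entry and each instance at most once. The score $f(L;G)$ is the largest total weight of an assignment, and $L_i^*$ is a list of length $i$ with the highest score.

> **Algorithm 1: Greedy list construction [1]**
>
> For $t=1,\dots,k$:
> 1. Among the remaining chunks and instances, choose a pair $(c_t,g_t)$ of largest weight, breaking ties arbitrarily.
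> 2. Append $c_t$ to the list and delete $g_t$.
> 3. If repetition is forbidden, also delete $c_t$.

Step 3 reflects two readings of [1], and we cover both.

- **Without repetition.** Lists consist of distinct chunks, and $k\le |C|$. This is the matching problem analyzed in the appendix of [1].
- **With repetition.** A chunk may fill several entries of a list. This is what the pseudocode of [1] does, since it never deletes a chunk.

Write $L_i^{gr}=(c_1,\dots,c_i)$.

**Theorem 1.** *Under either reading, for every $i\le k$ and every list $L$ of length at most $2i$,*

$$f(L_i^{gr};G)\ \ge\ \tfrac12 f(L;G). \tag{1}$$

*In particular, $f(L_i^{gr};G)\ge\frac12 f(L_i^*;G)$ for all $i=1,\dots,k$. With repetition, $f(L_i^{gr};G)=f(L_i^*;G)$.*

Appendix A gives the proof. The case $L=L_i^*$ is the theorem of [1]. By (1), the first $\lceil i/2\rceil$ greedy detections already meet that guarantee.

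### B. Growing for a single instance

Let the superpixels $s_1,\dots,s_n$ partition the image, and let $g$ be a nonempty set of pixels. A chunk is a union of superpixels. Put

$$R(c)=\frac{|c\cap g|}{|c\cup g|},\qquad \alpha_j=\frac{|s_j\cap g|}{|s_j|},$$

and let $c^*$ be a chunk that maximizes $R$. A predictor $\mathcal G$ supplies an estimate $\hat\alpha_j$ of each $\alpha_j$.

> **Algorithm 2: Chunk growing [1]**
>
> Sort the superpixels by decreasing $\hat\alpha_j$, breaking ties arbitrarily. Return the set $C_{\mathcal G}$ of unions of nonempty prefixes of this order.

Let $c^*_{\mathcal G}$ maximize $R$ over $C_{\mathcal G}$.

**Theorem 2.** *If $\hat\alpha_j=\alpha_j$ for all $j$, then $R(c^*_{\mathcal G})=R(c^*)$.*

**Theorem 3.** *If $\epsilon>0$ and $|\hat\alpha_j-\alpha_j|\le\epsilon$ for all $j$, then $R(c^*_{\mathcal G})>R(c^*)-2\epsilon$.*

Appendix B proves both. The derivation of Theorem 3 in [1] does not establish this constant. With $\rho=R(c^*)$ and a certain overlap $\alpha\le1$, one of its steps requires

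$$\frac{2(1+\rho)}{\alpha}\le\frac{4}{1/\rho+1}.$$

The left side exceeds 2, while the right side is at most 2. The fact invoked for that step, $1/\alpha\le1+1/\rho$, gives only a loss of $2(1+\rho)^2\epsilon$, which can be as large as $8\epsilon$. Our proof shows that the statement is nevertheless correct.

**Corollary 1.** *Suppose that, for a random image with $n$ superpixels, $\mathbb E\big[\frac1n\sum_j(\hat\alpha_j-\alpha_j)^2\big]\le\delta$, where $\delta>0$. Then for every $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$R(c^*_{\mathcal G})>R(c^*)-2\sqrt{n\delta/\eta}.$$

This implies the corollary of [1], whose loss term is the larger quantity $2\eta^{-1}\sqrt{n\delta}$.

## IV. Examples

Three small images show the limits of these guarantees.

### A. The factor 1/2 is sharp without repetition

Let $N\ge3$ be odd, and let $g_1$ and $g_2$ be disjoint instances of $N+1$ and $N$ pixels. The candidates are $a=g_1\cup g_2$, a half $b$ of $g_1$, and a single pixel $d$ of $g_2$. With $k=2$, Algorithm 1 chooses $(a,g_1)$ and then $(d,g_2)$. As $N\to\infty$,

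$$f\big((a,d);G\big)=\frac{N+1}{2N+1}+\frac1N\to\frac12,\qquad f\big((a,b);G\big)=\frac{N}{2N+1}+\frac12\to1.$$

### B. The two readings cannot be mixed

Take three disjoint instances of four pixels each. The candidates are their union and one pixel from each instance. With $k=3$ and no deletion of chunks, Algorithm 1 selects the union three times. If a repeated chunk were credited only once, this list would score $1/3$. The union together with two single pixels scores $5/6$, which is more than twice as much. Step 3 is thus necessary whenever repeated entries earn nothing.

### C. The constant 2 is sharp

Fix $0<\epsilon\le1/2$ and a rational $r\in(\epsilon,2\epsilon)$. Take two superpixels, with $g\subset s_1$ and $|g|=r|s_1|$, so that $R(c^*)=r$. The estimates $\hat\alpha_1=r-\epsilon$ and $\hat\alpha_2=\epsilon$ have error $\epsilon$ and place $s_2$ first. Hence $R(c^*_{\mathcal G})=|g|/(|s_1|+|s_2|)$, which tends to zero as $s_2$ grows. The loss tends to $r$, which may be arbitrarily close to $2\epsilon$.

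## V. Conclusion

The list guarantee of visual chunking follows from counting the optimal pairs that earlier rounds can spoil. The growing guarantees follow from one shifted threshold. Both arguments are self-contained, give the statements of [1] at full strength, and attain the best possible constants.

## References

[1] N. Rhinehart, J. Zhou, M. Hebert, and J. A. Bagnell, "Visual chunking: A list prediction framework for region-based object detection," arXiv:1410.7376, 2014.

[2] D. Avis, "A survey of heuristics for the weighted matching problem," *Networks*, 1983.

[3] R. Preis, "Linear time 1/2-approximation algorithm for maximum weighted matching in general graphs," in *STACS*, 1999.

[4] T. A. Jenkyns, "The efficacy of the 'greedy' algorithm," in *Proc. 7th Southeastern Conf. on Combinatorics, Graph Theory and Computing*, 1976.

[5] B. Korte and D. Hausmann, "An analysis of the greedy heuristic for independence systems," *Ann. Discrete Math.*, 1978.

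[6] R. Hassin and S. Rubinstein, "Robust matchings," *SIAM J. Discrete Math.*, 2002.

[7] J. Matuschke, M. Skutella, and J. A. Soto, "Robust randomized matchings," arXiv:1705.06631, 2017.

[8] J. Mestre, "Greedy in approximation algorithms," in *ESA*, 2006.

[9] E. Anshelevich and S. Sekar, "Blind, greedy, and random: Ordinal approximation algorithms for matching and clustering," arXiv:1512.05504, 2015.

[10] D. Gale, "Optimal assignments in an ordered set: An application of matroid theory," *J. Combin. Theory*, 1968.

[11] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," in *Polyhedral Combinatorics*, 1978.

[12] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

[13] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, 1967.

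[14] O. Koyejo, N. Natarajan, P. Ravikumar, and I. S. Dhillon, "Consistent binary classification with generalized performance metrics," in *NIPS*, 2014.

[15] Z. Zhang, Y. Ou, and S. T. Choi, "What survives label downsampling? Exact region survival for coarse segmentation targets," arXiv:2610.39880, 2026.

[16] W. Kotłowski and K. Dembczyński, "Surrogate regret bounds for generalized classification performance metrics," arXiv:1504.07272, 2015.

[17] E. Chzhen, "Optimal rates for F-score binary classification," arXiv:1905.04039, 2019.

## VI. Appendix

### A. Proof of Theorem 1

Let $o_1\ge o_2\ge\cdots$ be the weights of the pairs in a best assignment for $L$, followed by zeros. Before round $t$, at most $2t-2$ chunks and instances in total have been deleted, and each belongs to at most one of these pairs. So one of the $2t-1$ heaviest pairs is still available, unless there are fewer than $2t-1$ pairs, in which case $o_{2t-1}=0$. Either way,

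$$w(c_t,g_t)\ \ge\ o_{2t-1}. \tag{2}$$

The first $i$ greedy pairs form an assignment for $L_i^{gr}$, and $L$ has at most $2i$ entries. Therefore

$$f(L_i^{gr};G)\ \ge\ \sum_{t=1}^i o_{2t-1}\ \ge\ \sum_{t=1}^i\frac{o_{2t-1}+o_{2t}}{2}\ =\ \frac12 f(L;G). \tag{3}$$

With repetition, only $t-1$ deletions precede round $t$, so (2) improves to $w(c_t,g_t)\ge o_t$. Summing with $L=L_i^*$ shows that $L_i^{gr}$ is optimal. ∎

### B. Proof of Theorems 2 and 3

Let $\rho=R(c^*)$. This is positive because the whole image is a chunk. Define an additive function on sets of pixels by

$$\varphi(A)=(1+\rho)|A\cap g|-\rho|A|.$$

Since $|c\cup g|=|c|+|g|-|c\cap g|$, every chunk $c$ satisfies $(\rho-R(c))\,|c\cup g|=\rho|g|-\varphi(c)$. Taking $c=c^*$ gives $\rho|g|=\varphi(c^*)$, and hence

$$(\rho-R(c))\,|c\cup g|=\varphi(c^*\setminus c)-\varphi(c\setminus c^*). \tag{4}$$

Now let $c$ be the union of the superpixels with

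$$\hat\alpha_j\ \ge\ \theta:=\frac{\rho-(1-\rho)\epsilon}{1+\rho}.$$

Either $c\in C_{\mathcal G}$, or $c$ is empty and $R(c)=0$. In both cases $R(c^*_{\mathcal G})\ge R(c)$. From $\varphi(s_j)=\big((1+\rho)\alpha_j-\rho\big)|s_j|$ we get two bounds:

- If $s_j$ lies outside $c$, then $\alpha_j<\theta+\epsilon$, so $\varphi(s_j)<2\epsilon\rho|s_j|$.
- If $s_j$ lies inside $c$, then $\alpha_j\ge\theta-\epsilon$, so $-\varphi(s_j)\le2\epsilon|s_j|$.

Summing the first bound gives $\varphi(c^*\setminus c)<2\epsilon\rho|c^*|$. This also holds when the sum is empty, since the right side is positive. Summing the second gives $-\varphi(c\setminus c^*)\le2\epsilon|c\setminus c^*|$. As $\rho|c^*|\le\rho|c^*\cup g|=|c^*\cap g|$, identity (4) yields

$$(\rho-R(c))\,|c\cup g|\ <\ 2\epsilon\big(|c^*\cap g|+|c\setminus c^*|\big)\ \le\ 2\epsilon\,|c\cup g|.$$

The last step holds because $c^*\cap g$ and $c\setminus c^*$ are disjoint subsets of $c\cup g$. Dividing by $|c\cup g|$ proves Theorem 3.

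Exact estimates satisfy the hypothesis of Theorem 3 for every $\epsilon>0$. Letting $\epsilon\to0$ proves Theorem 2. ∎

### C. Proof of Corollary 1

By Markov's inequality, $\sum_j(\hat\alpha_j-\alpha_j)^2\le n\delta/\eta$ with probability at least $1-\eta$. On that event, Theorem 3 applies with $\epsilon=\sqrt{n\delta/\eta}$. ∎
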